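\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of the Bellman Error Guarantee\\ for Unsupervised Basis Function Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning (RL) algorithm which aggregates states into cells can estimate a value function only as well as its cells allow. The PASA algorithm of Barker and Ras chooses the cells from visit frequencies alone. Their main theorem concerns $S$ states, a nearly deterministic policy, and nearly deterministic transitions drawn from a uniform prior. It says that, for large $S$ and $K>\sqrt{\pi/8}$, having $K\sqrt S\ln S\log_2S$ cells makes the weighted Bellman error arbitrarily small with arbitrarily high probability.

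We give a simpler, self-contained proof based on a first moment bound and the pigeonhole principle. PASA has more splits than it can spend on the cycles of the underlying deterministic dynamics, and a single split spent elsewhere certifies that every frequently visited state has a cell to itself. No birthday asymptotics, variances, covariances or lower bounds on stationary probabilities are needed.

The proof allows any $K>0$. When the initial partition uses at most half of the cells, it also removes the factor $\ln S$.
\end{abstract}

\noindent\textbf{Keywords:} reinforcement learning, basis function adaptation, state aggregation, random mappings

\section{Introduction}

In a large state space an RL algorithm cannot store a separate estimate of the value function (VF) for every state. One remedy is to group the states into cells and store one value for each cell and action \cite{SJJ,VanRoy}. The cells must then be chosen, and it is attractive to let the agent choose them as it learns.

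Barker and Ras \cite{BR} proposed PASA (``Probabilistic Adaptive State Aggregation''), which does this by repeatedly halving the most visited cell. Their Theorem 2 guarantees a small Bellman error in a random, nearly deterministic environment, using a number of cells of order $\sqrt S\ln S\log_2S$. Their longer article \cite{BRlong} adds a formal convergence analysis and keeps this order.

The proof in \cite{BR} has two main steps. The first bounds the number of states on cycles of the deterministic dynamics. It exposes the cycles one at a time, and combines birthday asymptotics for a mean and a variance, a negative covariance claim, and Chebyshev's inequality. The second shows that PASA isolates every such state. For this, each of them must outweigh all the non-cyclic states together, which calls for an analysis of the jumps between cycles.

We keep from \cite{BR} the set of cyclic states and the budget of $\log_2S$ splits per state, and shorten both steps. For the first, Markov's inequality and a geometric series suffice. The mean involved is classical \cite{Harris,FO} (see \cite{Nicaud} for an elementary tail bound), and we derive what we need. The second we avoid by looking at one split which \emph{misses} the cycles, so that it no longer matters how the agent's time is shared among them. Section \ref{algorithm} describes PASA and proves that it does split greedily, a fact argued informally in \cite{BR}. Section \ref{result} proves the theorem. The only limit theorem we import is the ergodic theorem for finite Markov chains.

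\section{The PASA algorithm}
\label{algorithm}

\subsection{Setting and notation}

There are $S$ states, $A$ actions, a fixed policy $\pi$, a discount factor $\gamma\in[0,1)$, a transition function $P$ drawn from a prior, and rewards satisfying $|R(s,a)|\le R_{\max}$. Put $M=R_{\max}/(1-\gamma)$, and write $s(t)$ for the state at iteration $t\ge1$. The ergodic theorem says that, from any starting state, the proportions of time spent in the states converge almost surely to a stationary distribution $\psi$. As in \cite{BRlong} we define $\psi$ by this limit, so irreducibility is not needed. We call $\psi(Y)$ the \emph{mass} of a set of states $Y$.

Given a partition of the states into cells, a VF estimate has the form $\hat Q(s,a)=\theta(Y,a)$, where $Y$ is the cell containing $s$. Its score is
\[
L=\sum_s\psi(s)\sum_a\big(T\hat Q(s,a)-\hat Q(s,a)\big)^2,
\]
where $T\hat Q(s,a)=R(s,a)+\gamma\sum_{s',a'}P(s'|s,a)\pi(a'|s')\hat Q(s',a')$.

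Following \cite{BR}, the estimate attached to a partition is the one to which the RL algorithm converges on that partition. For the ``suitable'' RL algorithm of the theorem we take one which solves the usual aggregated Bellman equation \cite{SJJ,VanRoy}:
\begin{equation}
\label{fixed}
\theta(Y,a)=\sum_{s\in Y}\frac{\psi(s)}{\psi(Y)}\,T\hat Q(s,a),
\end{equation}
with $\theta(Y,a)=0$ if $\psi(Y)=0$. The right-hand side is a $\gamma$-contraction in the maximum norm and preserves the bound $|\theta|\le M$, so there is a unique solution.\footnote{It can be learned in $O(A)$ memory per cell. Hold $\theta$ fixed over a block of iterations, then replace $\theta(Y,a)$ by the average of the observed targets $R(s,a)+\gamma\hat Q(s',a')$ with $s\in Y$, weighted by $1/\pi(a|s)$, or by $0$ if there are none. As the blocks lengthen, the ergodic theorem shows that each applies the contraction up to an error whose mean tends to zero, so $\theta$ converges in probability. Actions with $\pi(a|s)=0$ must be sampled separately, as for any algorithm scored by $L$.} It has the following property:
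\begin{equation}
\label{suitable}
\text{a state $s$ contributes at most $4AM^2\psi(s)$ to $L$, and nothing if $\{s\}$ is a cell.}
\end{equation}
The same is true with any other probability weights in \eqref{fixed}, including those of the SARSA fixed point, which are proportional to $\psi(s)\pi(a|s)$.

\subsection{Description of PASA}

PASA builds $X\le S$ cells from a fixed partition $\Xi_0$ into $B<X$ cells whose sizes differ by at most one. Let $N=X-B$. The algorithm stores indices $\rho_1,\dots,\rho_N$ with $\rho_k<B+k$. At \emph{stage} $k$ the partition $\Xi_k$ is formed from $\Xi_{k-1}$ by splitting cell $\rho_k$ as evenly as possible, by a fixed rule. One half keeps its index and the other receives index $B+k$. The RL algorithm uses $\Xi_N$. We call a cell \emph{divisible} if it has at least two states. Splitting any other cell just creates an empty one.

For each $i\le X$ a counter $\bar u_i\in[0,1]$ follows the set $Z_i$ which cell $i$ comprises when it first appears in $\Xi_0,\dots,\Xi_N$. At each iteration
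\[
\bar u_i\gets(1-\eta)\bar u_i+\eta I_{\{s(t)\in Z_i\}}.
\]
Every $\nu$ iterations PASA makes a \emph{sweep}, in which it copies $\bar u$ to $u$ and revises the stages $k=1,\dots,N$ in order. At stage $k$ let $v=u_{\rho_k}$ if cell $\rho_k$ of $\Xi_{k-1}$ is divisible, and $v=0$ otherwise. If
\begin{equation}
\label{test}
\max\{u_i:\text{cell $i$ of $\Xi_{k-1}$ is divisible}\}>v+\vartheta,
\end{equation}
then $\rho_k$ is replaced by the least maximising index. In either case PASA then forms $\Xi_k$ and sets $u_{\rho_k}\gets u_{\rho_k}-u_{B+k}$. The step size $\eta\in(0,1]$, interval $\nu$ and threshold $\vartheta>0$ are tuning parameters.\footnote{In \cite{BR} indivisible cells are marked by flags which are cleared at the start of a sweep. This agrees with our description when $B\le S/2$. For larger $B$ we use only that $\Xi_N$ refines $\Xi_0$.}

\subsection{A basic property of PASA}

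Let $m_k$ be the mass of the cell split at stage $k$ if that cell is divisible, and $0$ otherwise. Call stage $k$ \emph{greedy} if
\begin{equation}
\label{greedy}
\psi(Y)\le m_k+\vartheta\quad\text{for every divisible cell $Y$ of $\Xi_{k-1}$.}
\end{equation}
The next lemma makes precise the induction sketched in Section 2.3 of \cite{BR}. Probabilities are over both the prior and the agent's trajectory.

\begin{lemma}
\label{settle}
For all but countably many $\vartheta>0$, and every $\epsilon>0$, the following holds when $\eta$ is small enough and $\eta\nu$ is large enough. At each iteration $t\ge N\nu$, with probability at least $1-\epsilon$, all $N$ stages are greedy.
\end{lemma}

\begin{proof}
Call stage $k$ of the sweep at time $\tau$ \emph{fresh} if that sweep has left $\rho_1,\dots,\rho_{k-1}$ unchanged. The first $B+k-1$ counters have then followed their present sets for the last $\nu$ iterations, and the subtractions have removed from each the halves since split off. So the entry of $u$ for a cell $Y$ of $\Xi_{k-1}$ is within $X(1-\eta)^\nu$ of $w_\tau(Y)=\sum_{r=0}^{\nu-1}\eta(1-\eta)^rI_{\{s(\tau-r)\in Y\}}$. It therefore differs from $\psi(Y)$ by at most
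\[
e_\tau=X(1-\eta)^\nu+\max_Z|w_\tau(Z)-\psi(Z)|.
\]
By the ergodic theorem, $e_\tau\to0$ in probability, uniformly in $\tau\ge\nu$, as $\eta\to0$ and $\eta\nu\to\infty$.\footnote{The visit frequencies over the $n$ iterations ending at $\tau$ approach $\psi$ in mean as $n\to\infty$. This is uniform in $\tau\ge n$, since the window has only $S$ possible starting states, and it survives averaging over the prior by bounded convergence. Summation by parts writes $w_\tau$ as a nonnegative combination of these frequencies for $n\le\nu$. The total weight is $1-(1-\eta)^\nu\to1$, and each fixed $n<\nu$ has weight $n\eta^2(1-\eta)^{n-1}\to0$.}

Let $g=\min|\psi(Y)-\psi(Z)-\vartheta|$, over all sets of states $Y$ and $Z$. The finitely many random variables $\psi(Y)-\psi(Z)$ have countably many atoms, and for any other $\vartheta$ we have $g>0$ almost surely. We can thus arrange that, with probability at least $1-\epsilon$, each of the last $N$ sweeps has $2e_\tau<g$. At a fresh stage of such a sweep, a value of $\rho_k$ satisfies \eqref{test} exactly when it violates \eqref{greedy}.

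Suppose the first $k-1$ stages are greedy before one of these sweeps. Each of them in turn is then fresh and is left unchanged. Stage $k$ is therefore fresh, and it ends up greedy because the index retained or chosen does not satisfy \eqref{test}. After $N$ sweeps every stage is greedy.
\end{proof}

The same argument shows that, with high probability, the partition then stays fixed for any number of sweeps prescribed in advance. The RL algorithm can thus be given as long as it needs to converge.

\section{Result regarding the Bellman error of PASA}
\label{result}

The idea is that almost all of the mass lies on a set too small to absorb all of PASA's splits. Some split is therefore spent on a cell of negligible mass, and a greedy algorithm does this only when nothing heavy is left to divide.

The assumptions are those of \cite{BR}: (1) $P=(1-\delta)P_1+\delta P_2$, where $P_1$ is deterministic and $P_2$ is arbitrary; (2) under the prior, the successor states $P_1(s,a)$ are independent and uniform;\footnote{In \cite{BR} the rows $P(\cdot|s,a)$ are independent and the entries of a row have equal marginal laws. For $\delta<1/2$ this implies (2), since $P_1(s,a)$ is the only state whose entry exceeds $1/2$.} and (3) in each state $s$ the policy takes some action $a_s$ with probability at least $1-\delta$.

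Thus $f(s)=P_1(s,a_s)$ is a uniformly random map of the state space into itself, and each step of the agent follows $f$ with probability at least $1-2\delta$. Let $\cC$ be the set of states on cycles of $f$, and let $C=|\cC|$.

\begin{lemma}
\label{cycles}
$\E(C)\le2\sqrt S$ and $\psi(\cC)\ge1-2S\delta$.
\end{lemma}

\begin{proof}
A given state lies on a cycle of length $k$ with probability $p_k/S$, where $p_k=\prod_{i=1}^{k-1}(1-i/S)$. Hence $\E(C)=\sum_{k=1}^Sp_k$. Every term is at most $1$, and $p_{k+1}\le(1-1/\sqrt S)p_k$ for $k>\sqrt S$. So the terms with $k\le\sqrt S$ and those with $k>\sqrt S$ each sum to at most $\sqrt S$.

From any state the agent follows $f$ for $j\le S$ steps with probability at least $1-2S\delta$. Since $\psi$ is stationary, every set of states $Y$ satisfies
\begin{equation}
\label{flow}
\psi(f^j(Y))\ge(1-2S\delta)\,\psi(Y).
\end{equation}
Take $j=S$ and let $Y$ be the whole state space, so that $f^j(Y)=\cC$.
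\end{proof}

\begin{theorem}[{\cite[Theorem 2]{BR}}, there with $K>\sqrt{\pi/8}$]
\label{main}
Let $\epsilon_1,\epsilon_2,K>0$. If $S$ is large enough, $\delta$ is small enough and $X\ge K\sqrt S\ln S\log_2S$, then PASA, with appropriate $\vartheta,\eta,\nu$ and a suitable RL algorithm, satisfies $\Pr(L\le\epsilon_2)\ge1-\epsilon_1$ at every iteration $t\ge N\nu$.
\end{theorem}

The proof in \cite{BR} counts the whole budget $X$ as available for splitting, so it presumes that $B$ is not close to $X$. We treat that situation first.

\begin{proof}[Proof for $B\le X/2$]
Let $D=\lceil\log_2S\rceil$. By Markov's inequality and Lemma \ref{cycles}, for large $S$,
\begin{equation}
\label{markov}
\Pr(CD\ge N)\le\frac{2\sqrt S\,D}{N}\le\frac{8}{K\ln S}\le\frac{\epsilon_1}{2}.
\end{equation}
Take $\delta$ and $\vartheta$ so small that $4AM^2S(2S\delta+\vartheta)\le\epsilon_2$, with $\vartheta$ as in Lemma \ref{settle}, and take $\eta,\nu$ from that lemma with $\epsilon=\epsilon_1/2$. Then, with probability at least $1-\epsilon_1$, we have $CD<N$ and every stage is greedy.

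The cell containing a given state becomes a singleton after at most $D$ halvings. So at most $CD<N$ stages split a divisible cell which meets $\cC$. Any other stage $k$ has $m_k\le2S\delta$, by Lemma \ref{cycles}. A state in a divisible cell of $\Xi_N$ also lies in a divisible cell of $\Xi_{k-1}$, so by \eqref{greedy} its mass is at most $2S\delta+\vartheta$. Now \eqref{suitable} gives $L\le4AM^2S(2S\delta+\vartheta)\le\epsilon_2$.
\end{proof}

This proof uses nothing about the RL algorithm beyond \eqref{suitable}, so it covers SARSA, and its choice of $S$ depends only on $\epsilon_1$ and $K$. The first inequality in \eqref{markov} shows that
\[
X\ge8\sqrt S\,\lceil\log_2S\rceil/\epsilon_1
\]
is already enough. This confirms the suggestion in \cite{BR} that the bound on $X$ could be lowered.

If $B$ is regarded as one more tuning parameter, we are done. The statement in \cite{BR} places no restriction on $B$, however, so we cover the remaining values too. For these the initial partition is already fine enough, by a collision count of the kind familiar from hashing \cite{CW}. Lemma \ref{settle} is not used, and $\vartheta,\eta,\nu$ are arbitrary.

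\begin{proof}[Proof for $B>X/2$]
Let $G$ consist of the states of $\cC$ which share their cell of $\Xi_0$ with no other state of $\cC$. A cell $Y$ of $\Xi_N$ contains at most one state $s^*$ of $G$. By \eqref{fixed}, $c=\theta(Y,a)$ minimises $\sum_{s\in Y}\psi(s)(T\hat Q(s,a)-c)^2$. Comparing with $c=T\hat Q(s^*,a)$, or with $c=0$ if there is no $s^*$, gives $L\le4AM^2(1-\psi(G))$.

Take $S\ge4$ and $\delta\le S^{-2}$. If $s$ lies on a cycle of length $\ell$, then by \eqref{flow} every state of that cycle has mass at least $\psi(s)/2$, so $\psi(s)\le2/\ell$. Given $\cC$, the map $f$ is a uniform permutation of $\cC$, so $\ell$ is uniform on $\{1,\dots,C\}$. Hence $\E(\psi(s)\mid\cC)\le2(1+\ln S)/C$ for $s\in\cC$. Given $C$, the set $\cC$ is uniformly distributed, and two distinct random states share a cell of $\Xi_0$ with probability at most $(\lceil S/B\rceil-1)/(S-1)\le1/B$. Hence $\E(|\cC\setminus G|\mid C)\le C^2/B$. Since $\cC$ determines $G$, these bounds and Lemma \ref{cycles} give
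\[
\E(L)\le4AM^2\left(2S\delta+\frac{4\sqrt S\,(1+\ln S)}{B}\right).
\]
This tends to $0$ as $S\to\infty$, and Markov's inequality finishes the proof.
\end{proof}

\section{Discussion}

The main saving comes from asking less of PASA. The proof in \cite{BR} has it isolate every cyclic state, and so needs a lower bound on the mass of each one. Such a bound requires some connectivity between the cycles: with one action and $P_2=P_1$, the agent never leaves the first cycle it reaches. But a cyclic state of negligible mass contributes negligibly to $L$ whether it is isolated or not. The pigeonhole argument therefore needs only an upper bound on the mass outside $\cC$, and it applies unchanged to any small set which carries nearly all of the mass.

The argument for large $B$ also bears on the meaning of the theorem. With the weights in \eqref{fixed}, a fixed partition into $K\sqrt S\ln S\log_2S$ equal cells already has an error which vanishes in probability as $S$ grows, provided $\delta\le S^{-2}$. Adaptation yields the stronger conclusion that, for a fixed large $S$, the error can be made as small as we like by reducing $\delta$ and $\vartheta$. As in \cite{BR}, the results concern a fixed policy and give no explicit values for $\eta$ and $\nu$, which depend on how quickly visit frequencies converge under the prior.

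\end{document}
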